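# Three cores suffice: conditioning of tensor rings under product metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product metric preconditions each core of a tensor ring separately, whereas Gauss–Newton preconditioning couples all cores. We ask how many cores must be well conditioned for a product metric to be competitive, and we show that the answer is three. Let $\chi_k$ measure how far the Gram matrix of the $k$-th core is from a Kronecker product. For any three cores $a,b,c$, we construct a left and right preconditioned metric under which the Hessian at an exact solution has condition number at most $4\chi_a\chi_b\chi_c$. The bound is independent of the order, the ranks, the mode sizes, and the conditioning of all other cores. With only two good cores, every product metric can fail. We also prove that $1-1/\chi$ is submultiplicative when cores are merged. This yields a necessary and sufficient criterion: the worst-case condition number of the best product metric stays bounded exactly when the sum of the $1/\chi_k$, with its two largest terms omitted, stays away from zero. For third-order rings, the worst-case growth exponent lies between $7/3$ and $5/2$. The results are applied to tensor ring completion.

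**Key words.** Riemannian optimization; preconditioned metric; tensor ring; condition number; Kronecker product; tensor completion

**MSC codes.** 15A69, 65F08, 65K05, 90C30

## 1. Introduction

The subject of this paper is the least-squares problem
$$\min_{x\in\mathcal M}\ \phi(x):=\tfrac12\|\tau(x)-\mathcal A\|^2,\qquad \mathcal M:=\mathbb R^{r_0\times n_1\times r_1}\times\cdots\times\mathbb R^{r_{d-1}\times n_d\times r_d},$$
where $d\ge3$, $r_0=r_d$, and the norm is the Frobenius norm. A point $x=(U_1,\dots,U_d)$ consists of *cores* with slices $U_k(i)\in\mathbb R^{r_{k-1}\times r_k}$. It represents the tensor ring
$$\tau(x)(i_1,\dots,i_d):=\operatorname{tr}\big(U_1(i_1)\cdots U_d(i_d)\big).$$
A *product metric* is a Riemannian metric for which the $d$ factors of $\mathcal M$ are mutually orthogonal. Each of its blocks may depend on all of $x$.

**Related works and motivation.** Gao, Peng, and Yuan [4] describe three kinds of preconditioned metrics: exact block diagonal, left and right, and Gauss–Newton type. The first two are product metrics. They compute Hessian condition numbers under left and right metrics for canonical correlation analysis and the truncated SVD. For tensor rings, they compare the other two kinds numerically. Gauss–Newton converges faster, but its running time grows more quickly with the rank. They leave the condition numbers for rings open and do not consider left and right metrics there.

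More is known for formats without a cycle. Block diagonal scaling makes the convergence rate independent of the conditioning of a Tucker tensor [19], and related preconditioners are available for tensor trains [2, 12]. For rings, the guarantees that we know of are qualitative. Accumulation points of the block diagonal method are stationary [5]. If all cores are injective, the representation is unique up to gauge [14] and defines a quotient manifold [6]; see [7] for uniform rings.

In periodic DMRG, long products of transfer matrices are compressed [16], and the norm matrix of the active core is whitened by a Kronecker product [11, 18]. This whitening concerns one diagonal block of the Hessian. It does not control the coupling between blocks, which is what a product metric ignores. We therefore ask:

> *How many cores of a ring must be well conditioned for a product metric to compete with Gauss–Newton?*

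Let $W_k$ be the matrix with rows $\operatorname{vec}(U_k(i))^{\mathsf T}$. The following example shows what is at stake.

**Example 1.1.** Let $d=3$, label the bond indices by $\pm1$, and let
$$U_k(a,b)=\sqrt{1+\theta_kab}\;e_ae_b^{\mathsf T},\qquad \theta_1=\theta_2=0,\quad 0\le\theta_3<1 .$$
Then $W_1$ and $W_2$ are orthogonal matrices. Nevertheless, the Hessian has condition number at least $(1+\theta_3)/(1-\theta_3)$ under every product metric (Proposition 5.1). Now insert a further core with $\theta=0$ anywhere in the ring. A left and right metric then achieves condition number at most $4$ for every $\theta_3$ (Theorem 4.1).

**Contributions.** We measure a core by its *Kronecker condition number*
$$\chi_k:=\min\{c:\ c^{-1}A\otimes B\preceq W_k^{\mathsf T}W_k\preceq A\otimes B\ \text{ for some }A,B\succ0\}.$$
It is gauge invariant and at most $\kappa_2(W_k)^2$. It is infinite if $W_k$ does not have full column rank.

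First, we construct a left and right metric whose condition number is controlled by any three cores, or by any three arcs that partition the ring. The same argument bounds the condition number of the exact block diagonal metric left open in [4]; see Table 1.

**Table 1.** Metrics on a ring with mode size $n$ and rank $r$. Here $a,b,c$ are any three distinct cores. The cost in the second row excludes a one-time setup.

| Metric | Cost of forming and inverting | Condition number |
|---|---|---|
| Exact block diagonal [5] | $O(nr^4+r^6)$ per core | $\le d\,\chi_a\chi_b\chi_c$ (this work) |
| Left and right (this work) | $O(nr^3)$ per core | $\le4\,\chi_a\chi_b\chi_c$ |
| Gauss–Newton [4] | coupled system in $dnr^2$ unknowns | $1$ |

Second, we prove that $1-1/\chi$ is submultiplicative when cores are merged. Hence many poorly conditioned cores can replace a good one.

Third, we give lower bounds that hold for all product metrics. Together with the upper bounds, they characterize when product metrics are uniformly within a constant factor of Gauss–Newton, and when they match it asymptotically. For long rings with $\chi_k\le\chi$ for all $k$, the respective conditions are $\chi=O(d)$ and $\chi=o(d)$.

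**Organization.** Section 2 defines the condition numbers, and section 3 studies the merging of cores. The new metric is developed in section 4. Section 5 contains the lower bounds and the criterion. Completion is treated in section 6, and section 7 concludes.

## 2. Condition numbers on tensor rings

Core indices are taken modulo $d$, and matrices multiply cores slice by slice. Throughout, $x$ is *regular*, which means
$$\sum_iU_k(i)^{\mathsf T}U_k(i)\succ0\quad\text{and}\quad\sum_iU_k(i)U_k(i)^{\mathsf T}\succ0\qquad\text{for all }k.$$
No quantitative form of this assumption is used, and it allows $n_k<r_{k-1}r_k$.

Let $\mathcal A=\tau(x)$ and $J:=\mathrm D\tau(x)$, and put $T:=\operatorname{ran}J$. Then $J\eta=\sum_kJ_k\eta_k$, where $J_k\eta_k$ is the ring with $U_k$ replaced by $\eta_k$. The kernel of $J$ contains the *gauge directions*
$$\eta_k=U_kD_k-D_{k-1}U_k,\qquad D_k\in\mathbb R^{r_k\times r_k}.$$
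They form a space of dimension at most $\sum_kr_k^2-1$, because the choice $D_k=I$ for all $k$ gives zero. Two tangent vectors are *equivalent* if they differ by a gauge direction.

Under a metric $g(\xi,\eta)=\langle\xi,H\eta\rangle$, the Riemannian Hessian of $\phi$ at the minimizer $x$ is $H^{-1}J^*J$. Let $\lambda_{\max}(g)$ and $\lambda_{\min}(g)$ be its largest and smallest positive eigenvalues, and let $\kappa(g)$ be their ratio. The singular value decomposition of $JH^{-1/2}$ gives the formulas familiar from subspace correction [21]:
$$\lambda_{\max}(g)=\max_{\eta\ne0}\frac{\|J\eta\|^2}{g(\eta,\eta)},\qquad \frac1{\lambda_{\min}(g)}=\max_{0\ne Z\in T}\ \min_{J\eta=Z}\frac{g(\eta,\eta)}{\|Z\|^2},\tag{2.1}$$
$$\lambda_{\min}(g)\le\frac{\langle J^*Z,H^{-1}J^*Z\rangle}{\|Z\|^2}\le\lambda_{\max}(g)\qquad\text{for }0\ne Z\in T.\tag{2.2}$$

The Gauss–Newton form $\|J\eta\|^2$ is a metric modulo $\ker J$, with condition number one. We compare it with three quantities.

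- $\kappa_{\rm bd}$ is the condition number under the exact block diagonal metric $g^{\rm bd}(\eta,\eta):=\sum_k\|J_k\eta_k\|^2$. For this metric, $JH^{-1}J^*=\sum_kP_k$, where $P_k$ is the orthogonal projector onto $\operatorname{ran}J_k$.
- $\kappa_{\rm lr}$ is the infimum of $\kappa(g)$ over the left and right metrics $\sum_k\langle\boldsymbol\xi_k,M_{k,1}\boldsymbol\eta_kM_{k,2}\rangle$ with $M_{k,1},M_{k,2}\succ0$. A bold letter denotes the $n_kr_{k-1}\times r_k$ matrix of stacked slices.
- $\kappa_{\rm prod}$ is the infimum of $\kappa(g)$ over all product metrics.

The next lemma adapts the classical comparison argument for block-Jacobi preconditioning [3].

**Lemma 2.1.** *If $g^{\rm bd}$ is positive definite, then $\lambda_{\max}(g^{\rm bd})=d$ and $\kappa_{\rm prod}\ge1/\lambda_{\min}(g^{\rm bd})$.*

*Proof.* The Cauchy–Schwarz inequality gives $\|J\eta\|^2\le d\,g^{\rm bd}(\eta,\eta)$, with equality at $\eta=x$.

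Let $g$ be a product metric. The first formula in (2.1), applied to vectors with one nonzero block, gives $g^{\rm bd}\le\lambda_{\max}(g)\,g$. The second formula then gives $1/\lambda_{\min}(g^{\rm bd})\le\kappa(g)$. $\square$

## 3. Merging cores

An *arc* $\Gamma=(k,\dots,l)$ is a nonempty sequence of consecutive cores. Its merged core has slices $U_\Gamma(i_k,\dots,i_l):=U_k(i_k)\cdots U_l(i_l)$ and is again regular. We use the convention $\operatorname{vec}(uv^{\mathsf T})=u\otimes v$.

Let $W_\Gamma$ have rows $\operatorname{vec}(U_\Gamma(i))^{\mathsf T}$, and put $G_\Gamma:=W_\Gamma^{\mathsf T}W_\Gamma$. We define $\chi(\Gamma)$ from $G_\Gamma$ in the same way as $\chi_k$. When $G_\Gamma\succ0$, the minimum is attained because the set of Kronecker products is closed. Its value does not change under congruence by an invertible Kronecker product.

If $\Gamma'$ immediately follows $\Gamma$, then $G_{\Gamma\Gamma'}=G_\Gamma*G_{\Gamma'}$, where
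$$G*G':=Q_0^{\mathsf T}(G\otimes G')Q_0,\qquad Q_0:=I\otimes\operatorname{vec}(I)\otimes I .$$
On positive semidefinite matrices this product is monotone in each argument. For symmetric $A,B,A',B'$, it satisfies
$$\begin{gathered}(A\otimes B)*G_{\Gamma}=A\otimes\sum_iU_{\Gamma}(i)^{\mathsf T}BU_{\Gamma}(i),\qquad G_\Gamma*(A\otimes B)=\Big(\sum_iU_\Gamma(i)AU_\Gamma(i)^{\mathsf T}\Big)\otimes B,\\ (A\otimes B)*(A'\otimes B')=\operatorname{tr}(BA')\,A\otimes B'.\end{gathered}\tag{3.1}$$

The following inequality resembles the submultiplicativity of the Birkhoff and Doeblin coefficients of positive maps [1, 15, 17]. Those coefficients control images of states, or give a one-sided bound for trace-preserving maps. We need a two-sided bound on the Gram matrix itself, with no normalization.

**Theorem 3.1.** *If $\Gamma'$ immediately follows $\Gamma$, then*
$$1-\frac1{\chi(\Gamma\Gamma')}\le\Big(1-\frac1{\chi(\Gamma)}\Big)\Big(1-\frac1{\chi(\Gamma')}\Big).$$

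*Proof.* Monotonicity, regularity, and (3.1) give $\chi(\Gamma\Gamma')\le\min\{\chi(\Gamma),\chi(\Gamma')\}$. This settles the cases in which one of the two numbers is $1$ or $\infty$. So let $\chi(\Gamma)=1+a$ and $\chi(\Gamma')=1+b$ with $0<a,b<\infty$.

*Step 1: normalization.* Let $K=A\otimes B$ and $K'=A'\otimes B'$ attain the two minima. Write $G_\Gamma=K^{1/2}XK^{1/2}$ and $G_{\Gamma'}=K'^{1/2}YK'^{1/2}$, so that
$$(1+a)^{-1}I\preceq X\preceq I,\qquad(1+b)^{-1}I\preceq Y\preceq I .$$
Put $Q:=I\otimes\operatorname{vec}(B^{1/2}A'^{1/2})\otimes I$ and $\Phi(Z):=Q^{\mathsf T}ZQ$. Then $G_{\Gamma\Gamma'}$ is congruent to $\Phi(X\otimes Y)$ by $A^{1/2}\otimes B'^{1/2}$.

Let $s:=a/(a+b)$, $P:=X^{1/s}\otimes I$, and $P':=I\otimes Y^{1/(1-s)}$. These matrices commute, and $P^sP'^{1-s}=X\otimes Y$. Their images have the form $\Phi(P)=A''\otimes I$ and $\Phi(P')=I\otimes B''$ with $A'',B''\succ0$. Hence
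$$K'':=\Phi(P)^s\,\Phi(P')^{1-s}$$
is a Kronecker product.

*Step 2: upper bound.* We claim that $\Phi(X\otimes Y)\preceq K''$. This is a case of the transformer inequality of Kubo and Ando [13], and we recall the argument.

The parallel sum $R:R':=(R^{-1}+R'^{-1})^{-1}$ of positive definite matrices satisfies
$$v^{\mathsf T}(R:R')v=\min_{v_1+v_2=v}\big(v_1^{\mathsf T}Rv_1+v_2^{\mathsf T}R'v_2\big).$$
Restricting $v,v_1,v_2$ to $\operatorname{ran}Q$ shows that $\Phi(R:R')\preceq\Phi(R):\Phi(R')$. For commuting $R$ and $R'$,
$$R^sR'^{1-s}=\frac{\sin\pi s}{\pi}\int_0^\infty u^{s-1}\big((R/u):R'\big)\,du .$$
Applying this formula to the pairs $(P,P')$ and $(\Phi(P),\Phi(P'))$ proves the claim.

*Step 3: lower bound.* Young's inequality gives $K''\preceq\Phi(sP+(1-s)P')$. In a common eigenbasis of $P$ and $P'$, the ratio of $sP+(1-s)P'$ to $P^sP'^{1-s}$ has entries
$$h(\rho)=s\rho^{1-s}+(1-s)\rho^{-s},\qquad(1+a)^{-1/s}\le\rho\le(1+b)^{1/(1-s)}.$$
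The function $h$ is convex in $\log\rho$, so its maximum is attained at an endpoint. Since
$$(1+b)^{a/b}\ge e^{a/(1+b)}\ge\frac{1+a+b}{1+b},$$
the value at the right endpoint is
$$s(1+b)+(1-s)(1+b)^{-a/b}\le\frac{1+b}{a+b}\Big(a+\frac b{1+a+b}\Big)=\frac{(1+a)(1+b)}{1+a+b}=:c .$$
Exchanging $a$ and $b$ gives the same bound at the left endpoint.

Thus $c^{-1}K''\preceq\Phi(X\otimes Y)\preceq K''$, and so $\chi(\Gamma\Gamma')\le c$. Finally, $1-\frac1c=\frac a{1+a}\cdot\frac b{1+b}$. $\square$

## 4. Developing a left and right metric on tensor rings

We split the ring into three arcs, as is done for other purposes in [14, 16], and treat each arc as a tensor train.

### 4.1. The metric

Let the arcs $\Gamma_1,\Gamma_2,\Gamma_3$ partition the ring in cyclic order. Arc indices are taken modulo $3$. Choose $A_j,B_j\succ0$ and $c_j\ge1$ with
$$c_j^{-1}A_j\otimes B_j\preceq G_{\Gamma_j}\preceq A_j\otimes B_j,\qquad j=1,2,3.\tag{4.1}$$
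Put $C:=c_1c_2c_3$ and $w_j:=\operatorname{tr}(B_{j-1}A_j)$. A core is *inner* if it is not the last core of its arc. There are $d-3$ inner cores.

Set $L_k:=w_{j-1}B_{j-1}$ for the first core of $\Gamma_j$, and $R_k:=A_{j+1}$ for its last core. For every $k$, let $N_k:=\sum_iU_k(i)^{\mathsf T}L_kU_k(i)$. For inner $k$, let
$$L_{k+1}:=N_k,\qquad R_k:=\sum_iU_{k+1}(i)R_{k+1}U_{k+1}(i)^{\mathsf T}.$$
By regularity, all these matrices are positive definite. Define
$$|\eta_k|^2:=\sum_i\operatorname{tr}\big(\eta_k(i)^{\mathsf T}L_k\eta_k(i)R_k\big),\qquad\Pi_k\eta_k:=U_kN_k^{-1}\sum_iU_k(i)^{\mathsf T}L_k\eta_k(i).$$
Then $\Pi_k$ is the $|\cdot|$-orthogonal projector onto $\{U_kD:D\in\mathbb R^{r_k\times r_k}\}$. For $0<\gamma\le1$, we propose the metric
$$g^\gamma(\eta,\eta):=\sum_{k=1}^d|\eta_k|^2+(\gamma^{-1}-1)\sum_{k\text{ inner}}|\Pi_k\eta_k|^2 .\tag{4.2}$$

This is a left and right metric with $M_{k,2}=R_k$. For the last core of an arc, $M_{k,1}=I\otimes L_k$. For an inner core,
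$$M_{k,1}^{-1}=I\otimes L_k^{-1}-(1-\gamma)\,\mathbf U_kN_k^{-1}\mathbf U_k^{\mathsf T}.$$
With $A_j$ and $B_j$ held fixed, $g^\gamma$ is smooth on the regular points. Forming it and applying its inverse costs $O(nr^3)$ per core.

**Theorem 4.1.** *Assume (4.1). Then $\ker J$ consists of the gauge directions, $g^{\rm bd}$ is positive definite, and*
$$\lambda_{\min}(g^{\rm bd})\ge\lambda_{\min}(g^\gamma)\ge\frac1C,\qquad\lambda_{\max}(g^\gamma)\le3+\gamma(d-3).$$
*In particular, $\kappa(g^{1/d})\le4C$, $\kappa_{\rm lr}\le3C$, and $\kappa_{\rm bd}\le dC$. For any three distinct cores $a,b,c$ with finite Kronecker condition numbers, (4.1) can be arranged with $C\le\chi_a\chi_b\chi_c$.*

The proof is given in section 4.3.

*Remark 4.2.* The optimal pair $A_j,B_j$ is not needed. The Kronecker product of the two partial traces of $G_{\Gamma_j}$ satisfies (4.1), after rescaling, with $c_j\le\chi(\Gamma_j)^3$. Indeed, each partial trace is within a factor $\chi(\Gamma_j)$ of a multiple of the corresponding optimal factor. Partial traces are also used for whitening in [11]. By continuity, $A_j$ and $B_j$ can be computed once at an iterate near $x$, with a small loss in $c_j$.

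### 4.2. Three merged cores

Write $V_j:=U_{\Gamma_j}$. For a variation $\zeta_j$ of $V_j$, let $\hat J_j\zeta_j$ be the ring $(V_1,V_2,V_3)$ with $V_j$ replaced by $\zeta_j$. Put $\hat J\zeta:=\sum_j\hat J_j\zeta_j$ and
$$\|\zeta_j\|_j^2:=w_{j-1}\sum_i\operatorname{tr}\big(\zeta_j(i)^{\mathsf T}B_{j-1}\zeta_j(i)A_{j+1}\big).$$
We have
$$\|\hat J_j\zeta_j\|^2=\sum_i\operatorname{vec}(\zeta_j(i)^{\mathsf T})^{\mathsf T}\,(G_{\Gamma_{j+1}}*G_{\Gamma_{j+2}})\,\operatorname{vec}(\zeta_j(i)^{\mathsf T}).$$
Hence (3.1) and (4.1) give
$$\|\hat J_j\zeta_j\|\le\|\zeta_j\|_j,\qquad\text{with equality if }C=1.\tag{4.3}$$

We call $\zeta_j$ *gauged* if $\sum_iV_j(i)^{\mathsf T}B_{j-1}\zeta_j(i)=0$. This means that $\zeta_j$ is $\|\cdot\|_j$-orthogonal to all $V_jD$.

**Lemma 4.3.** *Suppose that $G_{\Gamma_j}=A_j\otimes B_j$ for $j=1,2,3$.*

1. *If $\zeta_j$ is gauged, then $\hat J_j\zeta_j\perp\operatorname{ran}\hat J_{j+1}$.*
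2. *Every $\zeta$ is equivalent to some $\zeta'$ with $\sum_j\|\zeta_j'\|_j^2=\|\hat J\zeta\|^2$.*

*Proof.* The hypothesis says that $\sum_iV_j(i)_{\alpha\beta}V_j(i)_{\alpha'\beta'}=(A_j)_{\alpha\alpha'}(B_j)_{\beta\beta'}$. For part 1, take $j=1$ and sum over the index of $V_3$ first:
$$\langle\hat J_1\zeta_1,\hat J_2\zeta_2\rangle=\sum_{i_2}\operatorname{tr}\Big(V_2(i_2)^{\mathsf T}\Big[\sum_{i_1}\zeta_1(i_1)^{\mathsf T}B_3V_1(i_1)\Big]\zeta_2(i_2)A_3\Big)=0 .$$

For part 2, write $\zeta_j=\zeta_j^\circ+V_jD_j$ with $\zeta_j^\circ$ gauged. Then $\zeta$ is equivalent to $(\zeta_j^\circ+D_{j-1}V_j)_j$. The hypothesis gives $\sum_iV_j(i)^{\mathsf T}YV_j(i)=\operatorname{tr}(A_jY)B_j$ for every $Y$. Therefore $D_{j-1}V_j-\alpha_jV_j$ is gauged for
$$\alpha_j:=\operatorname{tr}(A_jB_{j-1}D_{j-1})/w_j .$$
Scalar gauge directions collect the three terms $\alpha_jV_j$ in the first block. So $\zeta$ is equivalent to a vector $\zeta'=(\xi_1+\alpha V_1,\xi_2,\xi_3)$ with all $\xi_j$ gauged.

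On a ring of three cores, every pair of cores has the form $\{j,j+1\}$. Also, $\mathcal A$ lies in the range of every $\hat J_j$. By part 1, the four tensors $\hat J_1\xi_1,\hat J_2\xi_2,\hat J_3\xi_3,\alpha\mathcal A$ are pairwise orthogonal. The equality case of (4.3) completes the proof. $\square$

The general case reduces to this one by a change of the inner product on the tensor indices. Define
$$S_j:=I+W_{\Gamma_j}G_{\Gamma_j}^{-1}\big(A_j\otimes B_j-G_{\Gamma_j}\big)G_{\Gamma_j}^{-1}W_{\Gamma_j}^{\mathsf T}.$$
Then $I\preceq S_j\preceq c_jI$ and $W_{\Gamma_j}^{\mathsf T}S_jW_{\Gamma_j}=A_j\otimes B_j$.

Let a tilde denote the application of $S_j^{1/2}$ to the slice index of the $j$-th merged core or of its variation. On full tensors, it denotes the application of $S_1^{1/2}\otimes S_2^{1/2}\otimes S_3^{1/2}$. The ring $(\tilde V_1,\tilde V_2,\tilde V_3)$ satisfies the hypothesis of Lemma 4.3, and
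$$\|\zeta_j\|_j^2\le\|\tilde\zeta_j\|_j^2\le c_j\|\zeta_j\|_j^2,\qquad\|Z\|^2\le\|\tilde Z\|^2\le C\|Z\|^2.\tag{4.4}$$
The tilde map is invertible and maps gauge directions onto gauge directions. Consequently, every $\zeta$ is equivalent to some $\zeta'$ with
$$\sum_j\|\zeta_j'\|_j^2\le C\,\|\hat J\zeta\|^2.\tag{4.5}$$

### 4.3. Proof of Theorem 4.1

For $k\in\Gamma_j$, let $E_k\eta_k$ be the merged core $V_j$ with $U_k$ replaced by $\eta_k$, so that $J_k=\hat J_jE_k$. The recursions for $L_k$ and $R_k$ give
$$\|E_k\eta_k\|_j=|\eta_k|,\qquad\langle E_k\eta_k,E_l\eta_l\rangle_j=0\ \text{ if $k$ precedes $l$ in $\Gamma_j$ and }\Pi_k\eta_k=0.\tag{4.6}$$
The inner product vanishes because it contains the factor $\sum_i\eta_k(i)^{\mathsf T}L_kU_k(i)$. This is the usual orthogonality of gauged tangent vectors of a tensor train [7, 9]. By (4.3) and (4.6), $\|J_k\eta_k\|\le|\eta_k|$, and so $g^{\rm bd}\le g^\gamma$.

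*Largest eigenvalue.* Let $\eta_k^\circ:=\eta_k-\Pi_k\eta_k$ for inner $k$, and $\eta_k^\circ:=\eta_k$ otherwise. Then
$$g^\gamma(\eta,\eta)=\sum_k|\eta_k^\circ|^2+\gamma^{-1}\sum_{k\text{ inner}}|\Pi_k\eta_k|^2 .$$
By (4.3), (4.6), and the Cauchy–Schwarz inequality,
$$\|J\eta\|\le\sum_{j=1}^3\Big(\sum_{k\in\Gamma_j}|\eta_k^\circ|^2\Big)^{1/2}+\sum_{k\text{ inner}}|\Pi_k\eta_k|\le\sqrt{3+\gamma(d-3)}\ \sqrt{g^\gamma(\eta,\eta)} .$$

*Smallest eigenvalue.* Given $\eta$, put $\zeta_j:=\sum_{k\in\Gamma_j}E_k\eta_k$. Add a gauge direction supported on the three bonds between the arcs, chosen so that $\zeta$ becomes the vector $\zeta'$ of (4.5).

Next, go through the inner cores of each arc from left to right. At core $k$, write $\Pi_k\eta_k=U_kD$, subtract $U_kD$ from $\eta_k$, and add $DU_{k+1}$ to $\eta_{k+1}$. These gauge steps do not change $\zeta'$. They produce a vector $\eta'$, equivalent to $\eta$, with $\Pi_k\eta_k'=0$ for all inner $k$. By (4.6) and (4.5),
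$$g^\gamma(\eta',\eta')=\sum_j\|\zeta_j'\|_j^2\le C\|J\eta\|^2 .$$
Now (2.1) gives both bounds on $\lambda_{\min}$. If $J\eta=0$, then $\eta'=0$, so $\eta$ is a gauge direction.

*Remaining claims.* The $k$-th block of $g^{\rm bd}$ is given by $G_\Gamma$, where $\Gamma$ is the arc complementary to $k$. This arc contains some $\Gamma_j$, so $G_\Gamma\succ0$ by Theorem 3.1. Lemma 2.1 then gives $\kappa_{\rm bd}\le dC$, and letting $\gamma\to0$ gives $\kappa_{\rm lr}\le3C$. Finally, given $a,b,c$, put one of them in each arc and apply Theorem 3.1. $\square$

### 4.4. Nearly Kronecker arcs

When all $c_j$ are close to one, a product metric can also remove the factor three.

**Proposition 4.4.** *If (4.1) holds with $c_1,c_2,c_3\le c<2$, then $\kappa_{\rm prod}\le c^4(2c-1)/(2-c)$.*

*Proof.* Number the arcs so that $1\in\Gamma_1$, and put $q(\eta):=\sum_k|\eta_k|^2$. Let $\mathcal S$ be the space of all
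$$\eta=\xi+\alpha(U_1,0,\dots,0)\qquad\text{with }\Pi_k\xi_k=0\text{ for every }k.$$
This is a product of subspaces, and its codimension is $\sum_kr_k^2-1$.

For $\eta\in\mathcal S$, put $\zeta_j:=\sum_{k\in\Gamma_j}E_k\xi_k$. By (4.6), each $\zeta_j$ is gauged, and $q(\eta)=\sum_j\|\zeta_j\|_j^2+\alpha^2\|V_1\|_1^2$.

We use Wielandt's inequality [10, §7.4]. It states that if one Euclidean squared norm lies between $1$ and $c$ times another, then vectors orthogonal in the latter have absolute cosine at most $\theta:=(c-1)/(c+1)$ in the former. By (4.4), $\tilde\zeta_j$ is therefore within $\theta\|\tilde\zeta_j\|_j$ of a gauged variation of $\tilde V_j$.

Let $Z_j:=\hat J_j\zeta_j$ and $Z_0:=\alpha\mathcal A$. By part 1 of Lemma 4.3, the four tensors $\tilde Z_j$ have pairwise absolute cosines at most $\theta$. By (4.3) and (4.4), their squared norms have a sum in $[q(\eta),c\,q(\eta)]$. Their sum is $\widetilde{J\eta}$. Hence
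$$c^{-3}(1-3\theta)\,q(\eta)\le\|J\eta\|^2\le c(1+3\theta)\,q(\eta)\qquad\text{on }\mathcal S.$$
Since $\theta<1/3$, the map $J$ is injective on $\mathcal S$. By Theorem 4.1, $\dim\ker J\le\operatorname{codim}\mathcal S$, so $J\mathcal S=T$.

Take the product metric that equals $q$ on $\mathcal S$ and $\gamma^{-1}q$ on its $q$-orthogonal complement. Recall that $\|J\eta\|^2\le d\,q(\eta)$ for all $\eta$. By (2.1), this metric has
$$\lambda_{\min}\ge c^{-3}(1-3\theta),\qquad\lambda_{\max}\le c(1+3\theta)+\gamma d .$$
Letting $\gamma\to0$ gives the result. $\square$

## 5. Worst-case condition numbers

### 5.1. Two cores do not suffice

All our examples have the following form. Given positive weights $p_k(a,b)$ on pairs of bond indices, let $n_k=r_{k-1}r_k$ and
$$U_k(a,b):=\sqrt{p_k(a,b)}\;e_ae_b^{\mathsf T}.$$
Then $W_k$ is invertible and $W_k^{\mathsf T}W_k=\operatorname{diag}(p_k)$.

A configuration $s=(s_1,\dots,s_d)$ of bond indices has weight $\mu(s):=\prod_kp_k(s_{k-1},s_k)$. The tensor $\mathcal A$ has the entry $\sqrt{\mu(s)}$ at the index $((s_{k-1},s_k))_k$ and vanishes elsewhere. For a function $F$ of $s$, let $F\mathcal A$ be the entrywise product, so that $\|F\mathcal A\|^2=\sum_s\mu(s)F(s)^2$.

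Let $\mathcal F_k$ be the space of functions of $(s_{k-1},s_k)$. The trace formula shows that $\mathcal F_k\mathcal A\subseteq\operatorname{ran}J_k$. It also shows that the restriction of any $J_k\eta_k$ to the support of $\mathcal A$ lies in $\mathcal F_k\mathcal A$. With $\mathbb E$ denoting expectation under the normalized weights, it follows that
$$P_k(F\mathcal A)=\mathbb E[F\mid s_{k-1},s_k]\,\mathcal A,\tag{5.1}$$
and, for $F\in\sum_k\mathcal F_k$,
$$\min_{J\eta=F\mathcal A}g^{\rm bd}(\eta,\eta)=\min\Big\{\sum_k\|F_k\mathcal A\|^2:\ F_k\in\mathcal F_k,\ \sum_kF_k=F\Big\}.\tag{5.2}$$

**Proposition 5.1.** *Let the bond indices be $\pm1$, and let $p_k(a,b)=1+\theta_kab$ with $0\le\theta_k<1$. Suppose that $\theta_l=\theta_m=0$ for some $l\ne m$, and put $\theta:=\prod_{k\ne l,m}\theta_k$. Then*
$$\kappa_{\rm prod}\ge\frac{1+\theta}{1-\theta},\qquad\kappa_{\rm bd}\ge\frac d{1-\theta}.$$

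*Proof.* The sequences $(s_l,\dots,s_{m-1})$ and $(s_m,\dots,s_{l-1})$ are independent Markov chains. Each is invariant under a global change of sign. Let $F_l:=s_{l-1}s_l$ and $F_m:=s_{m-1}s_m$. Correlations multiply along each chain, so
$$\mathbb E[F_m\mid s_{l-1},s_l]=\theta F_l,\qquad\mathbb E[F_l\mid s_{m-1},s_m]=\theta F_m .$$
For $k\ne l,m$, the pair $(s_{k-1},s_k)$ lies in one chain. Changing the signs of the other chain shows that $F_l$ and $F_m$ have conditional expectation zero given this pair.

Put $Z_\pm:=(F_l\pm F_m)\mathcal A\in T$. Then $\|Z_\pm\|^2=2(1\pm\theta)\|\mathcal A\|^2$. By (5.1) and $J_k^*=J_k^*P_k$, the only nonzero blocks of $J^*Z_\pm$ are
$$(1\pm\theta)J_l^*(F_l\mathcal A)\qquad\text{and}\qquad\pm(1\pm\theta)J_m^*(F_m\mathcal A).$$
For a block diagonal $H$, the quotient in (2.2) is therefore $(1\pm\theta)h$, where $h>0$ does not depend on the sign. This proves the first bound. For $g^{\rm bd}$ we have $h=1$, and Lemma 2.1 gives the second. $\square$

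### 5.2. The criterion

Fix bounds $\bar\chi_1,\dots,\bar\chi_d\in[1,\infty]$. Let $l\ne m$ index the two smallest of them, and define
$$\vartheta:=\prod_{k\ne l,m}\Big(1-\frac1{\bar\chi_k}\Big).$$

**Theorem 5.2.** *Take suprema over all regular rings of order $d$, with arbitrary ranks and mode sizes, that satisfy $\chi_k\le\bar\chi_k$ for all $k$. If $\vartheta<1$, then*
$$\frac{1+\vartheta^2}{1-\vartheta^2}\le\sup\kappa_{\rm prod}\le\sup\kappa_{\rm lr}\le\frac3{(1-\vartheta^{1/3})^3},\qquad\frac d{1-\vartheta^2}\le\sup\kappa_{\rm bd}\le\frac d{(1-\vartheta^{1/3})^3}.$$
*If $\vartheta<1/8$, then also*
$$\sup\kappa_{\rm prod}\le\frac{1+\vartheta^{1/3}}{(1-\vartheta^{1/3})^4(1-2\vartheta^{1/3})}.$$
*If $\vartheta=1$, then all three quantities are unbounded, even among rings whose matrices $W_k$ are all invertible.*

*Proof.* For the lower bounds, apply Proposition 5.1 with
$$\theta_k=\frac{\bar\chi_k-1}{\bar\chi_k+1}\ge\Big(1-\frac1{\bar\chi_k}\Big)^2\qquad\text{for }k\ne l,m.$$
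If $\bar\chi_k=\infty$, let $\theta_k\to1$ instead. These rings are admissible because $\chi_k\le(1+\theta_k)/(1-\theta_k)$. This also settles the case $\vartheta=1$.

For the upper bounds, it suffices by Theorem 4.1 and Proposition 4.4 to find three arcs with
$$\chi(\Gamma_j)\le(1-\vartheta^{1/3})^{-1},\qquad j=1,2,3.$$
If $\vartheta=0$, three cores have $\chi_k=1$, and we put one in each arc.

Otherwise, give core $k$ the weight $-\log(1-1/\bar\chi_k)$, and put $t:=-\log\vartheta\in(0,\infty)$. After any two cores are deleted, a weight of at least $t$ remains. Let $\Gamma_1$ be the shortest initial segment of $(1,\dots,d)$ with weight at least $t/3$. Let $\Gamma_2$ be the shortest following segment with weight at least $t/3$.

Each of these segments has weight less than $t/3$ without its last core. Hence $\Gamma_2$ exists, and the remaining arc $\Gamma_3$ has weight more than $t/3$. Theorem 3.1 gives $1-1/\chi(\Gamma_j)\le e^{-t/3}=\vartheta^{1/3}$. $\square$

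Put $\Sigma:=\sum_{k\ne l,m}1/\bar\chi_k$. Since $1-\Sigma\le\vartheta\le e^{-\Sigma}$, the theorem has the following consequence.

**Corollary 5.3.** *Along any sequence of orders and bounds, each of $\sup\kappa_{\rm prod}$, $\sup\kappa_{\rm lr}$, and $\sup\kappa_{\rm bd}/d$ stays bounded if and only if $\Sigma$ stays bounded away from zero. Moreover, $\sup\kappa_{\rm prod}\to1$ if and only if $\vartheta\to0$.*

Thus, on these classes of rings, the inexpensive metric (4.2) is uniformly well conditioned whenever any product metric is.

### 5.3. Third-order rings

We finally examine the dependence on the three good cores when $d=3$, the order used in the experiments of [4].

**Theorem 5.4.** *Let $d=3$, and take suprema as in Theorem 5.2 with finite bounds.*

1. *If $\bar\chi_3=1$, then $\frac1{16}\bar\chi_1\bar\chi_2\le\sup\kappa_{\rm prod}\le\sup\kappa_{\rm lr}\le3\bar\chi_1\bar\chi_2$.*
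2. *If $\bar\chi_1=\bar\chi_2=\bar\chi_3=\chi$, then $\frac1{132}\chi^{7/3}\le\sup\kappa_{\rm prod}\le\sup\kappa_{\rm bd}\le63\chi^{5/2}$.*

*Proof.* (1) The upper bound is Theorem 4.1. For the lower bound, let $s_3=u$, $s_1=(v_1,v_2)$, and $s_2=z$, with $u,v_1,v_2,z\in\{\pm1\}$. Choose
$$p_1=1+\theta_1uv_1,\qquad p_2=1+\theta_2v_2z,\qquad p_3=1,\qquad\theta_k=\frac{\bar\chi_k-1}{\bar\chi_k+1}.$$
The function $F:=(u-\theta_1v_1)(z-\theta_2v_2)$ lies in $\mathcal F_1+\mathcal F_2+\mathcal F_3$. Put $\rho:=(1-\theta_1^2)(1-\theta_2^2)$. The pairs $(u,v_1)$ and $(v_2,z)$ are independent, so
$$\mathbb EF^2=\rho,\qquad\mathbb E[F\mid s_3,s_1]=\mathbb E[F\mid s_1,s_2]=0,\qquad\mathbb E[F\mid s_2,s_3]=\rho\,uz.$$
By (2.2) and (5.1), $\lambda_{\min}(g^{\rm bd})\le\rho\le16/(\bar\chi_1\bar\chi_2)$. Now apply Lemma 2.1.

(2) The upper bound is proved in Appendix A. For the lower bound, let $\varepsilon:=\chi^{-1/3}$, and let the bond indices be $0,1,2,3$. Call the ordered pairs
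$$01,\ 12,\ 20,\ 10,\ 03,\ 31$$
*good*, and all other pairs *bad*. Let $p_k(a,b)$ be the product of a factor $\varepsilon$ if $b\ne0$ and a factor $\varepsilon^3$ if $ab$ is bad. The first factor depends on $b$ only, so $\chi_k\le\chi$.

Suppose that $s$ has $m$ nonzero entries and that $\beta$ of its three cyclic pairs are bad. Then $\mu(s)=\varepsilon^{m+3\beta}$. Define
$$F(s):=1-m+\binom m2-\#\{k:(s_{k-1},s_k)=(2,3)\}.$$
This function lies in $\mathcal F_1+\mathcal F_2+\mathcal F_3$. It equals $\pm1$ on the following configurations and vanishes on all others.

- The configuration $000$. Here $\beta=3$.
- The three rotations of $230$. Here $\beta=3$.
- The $18$ configurations with $m=3$ that do not contain the pair $23$. Here $\beta\ge2$, because two good pairs without a zero occur only in the rotations of $312$.

Thus $\|F\mathcal A\|^2\le22\varepsilon^9$.

On the other hand, any decomposition $F=\sum_kF_k$ with $F_k\in\mathcal F_k$ satisfies
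$$\sum_k\big(F_k(0,1)+F_k(1,0)\big)=F(100)+F(010)+F(001)-F(000)=-1 .$$
The rotations of $012$ and $103$ have weight $\varepsilon^2$. Hence
$$\sum_k\|F_k\mathcal A\|^2\ge\varepsilon^2\sum_k\big(F_k(0,1)^2+F_k(1,0)^2\big)\ge\varepsilon^2/6 .$$
By (2.1), (5.2), and Lemma 2.1, $\kappa_{\rm prod}\ge\varepsilon^{-7}/132$. $\square$

Part 1 shows that Theorem 4.1 is sharp up to a constant when one of the three cores is perfect. Part 2 shows that the third factor cannot be dropped in general, and that the worst-case exponent for $d=3$ is not an integer.

## 6. Application to tensor ring completion

Let $\Omega$ contain each of the $N:=n_1\cdots n_d$ indices independently with probability $p$. The completion problem is to minimize
$$f(y):=\tfrac12\|\mathcal R(y)\|^2,\qquad\mathcal R(y):=p^{-1/2}\operatorname{Proj}_\Omega(\tau(y)-\mathcal A),\qquad\mathcal A=\tau(x).$$
We say that $x$ is *$\nu$-incoherent* if $\|P_ke\|^2\le\nu\,n_kr_{k-1}r_k/N$ for every $k$ and every standard basis tensor $e$. This is the usual incoherence of the column space of $W_\Gamma$, where $\Gamma$ is the arc complementary to $k$.

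**Theorem 6.1.** *Assume (4.1), let $x$ be $\nu$-incoherent, and put $m:=\dim\mathcal M$. If $0<\delta<1$ and*
$$pN\ge12\,C\nu m\log(2m/\delta),$$
*then the following statements hold with probability at least $1-\delta$.*

1. *Under $g^{1/d}$, the positive eigenvalues of the Hessian of $f$ at $x$ lie in $[1/(2C),6]$.*
2. *Riemannian gradient descent under $g^{1/d}$ with stepsize $1/6$, started sufficiently near $x$, converges to a zero of $f$. Its iterates satisfy $\|\mathcal R(y^{(t+1)})\|\le\big(1-\frac1{13C}\big)\|\mathcal R(y^{(t)})\|$.*

*Proof.* Let $P_T$ be the orthogonal projector onto $T$. Theorem 4.1 gives $P_T\preceq C\sum_kP_k$, so $\|P_Te\|^2\le C\nu m/N$.

We use the matrix Chernoff inequality [20, Theorem 1.1] in the following form. Suppose that independent positive semidefinite matrices of size at most $m$ have norms at most $b$, and that their sum has mean $I$. Then the spectrum of the sum lies in $[1/2,3/2]$ with probability at least $1-2me^{-1/(12b)}$.

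Apply this on $T$ to the matrices $p^{-1}\mathbf 1_{\{e\in\Omega\}}(P_Te)(P_Te)^{\mathsf T}$, with $b=C\nu m/(pN)$. With probability at least $1-\delta$,
$$\tfrac12\|J\eta\|^2\le\|\mathrm D\mathcal R(x)\eta\|^2\le\tfrac32\|J\eta\|^2\qquad\text{for all }\eta .$$
Part 1 follows from Theorem 4.1 and the Courant–Fischer theorem.

For part 2, note that $\ker\mathrm D\mathcal R(x)$ is the space of gauge directions at $x$. For nearby $y$, the gauge directions at $y$ lie in $\ker\mathrm D\mathcal R(y)$. Neither their dimension nor the rank of $\mathrm D\mathcal R$ can drop near $x$, so this rank is locally constant.

By the constant rank theorem, $\mathcal R$ maps a neighborhood of $x$ onto a submanifold whose tangent space at $0$ is $\operatorname{ran}\mathrm D\mathcal R(x)$. Hence $\mathcal R(y)$ lies within $O(\|\mathcal R(y)\|^2)$ of that space.

The step $y^+=y-\frac16\operatorname{grad}f(y)$ has length $O(\|\mathcal R(y)\|)$. As $y\to x$,
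$$\mathcal R(y^+)=\big(I-\tfrac16\mathrm D\mathcal R(x)H^{-1}\mathrm D\mathcal R(x)^*\big)\mathcal R(y)+o(\|\mathcal R(y)\|).$$
By part 1, the linear map on the right has norm at most $1-1/(12C)$ on $\operatorname{ran}\mathrm D\mathcal R(x)$. This gives the stated contraction in a neighborhood of $x$. The step lengths are then bounded by a geometric sequence, so iterates that start close enough remain in the neighborhood and converge. $\square$

The rate does not depend on $d$. The incoherence $\nu$ may do so, and the size of the neighborhood is not estimated.

## 7. Conclusions and future works

Three well-conditioned cores, or three well-conditioned arcs, allow a left and right metric to match Gauss–Newton preconditioning up to a constant on a tensor ring of any size. Two such cores give no guarantee for any product metric. Between these cases, the worst-case behavior is governed by the reciprocals of the Kronecker condition numbers, with the two best cores omitted.

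The criterion in Corollary 5.3 is exact, but the powers in Theorem 5.2 are not claimed to be optimal. For three equally conditioned cores, we have located the exponent in $[7/3,5/2]$ when $d=3$, and only in $[7/3,3]$ when the order is unrestricted. Determining it remains open. Our analysis is local and assumes an exact fit. Estimates of the basin of attraction and a numerical study of the metric (4.2) are left for future work.

## Appendix A. Proof of the upper bound in part 2 of Theorem 5.4

By Lemma 2.1 and (2.1), it suffices to split each $Z\in T$ as $\sum_kZ_k$, with $Z_k\in\operatorname{ran}J_k$ and
$$\sum_k\|Z_k\|^2\le21\chi^{5/2}\|Z\|^2 .$$

*Reduction.* Write the unfolding of $\eta_k$ as $W_kY_k$ plus a matrix whose columns are orthogonal to $\operatorname{ran}W_k$. The three tensors produced by the latter parts are orthogonal to each other and to all the other terms. They contribute equally to $\|Z\|^2$ and $\sum_k\|Z_k\|^2$, so we may discard them.

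The remaining tensors have the form $(W_1\otimes W_2\otimes W_3)v$. The vector $v$ has six tensor factors, two for each bond. Let $\mathcal H_k$ be the product of the two factors of the bond *opposite* to core $k$. As $Y_k$ varies, $v$ runs through all vectors whose factor in $\mathcal H_k$ is $\operatorname{vec}(I)$.

Let $K_k$ be an optimal Kronecker product for core $k$, and substitute $F:=(K_1\otimes K_2\otimes K_3)^{1/2}v$. This map acts on each of the six factors separately. So the $k$-th subspace becomes the space $\mathcal V_k$ of vectors whose factor in $\mathcal H_k$ is a certain unit vector $\omega_k$. The squared norm becomes
$$\|F\|_X^2:=\langle F,X_1X_2X_3F\rangle,\qquad X_k:=K_k^{-1/2}W_k^{\mathsf T}W_kK_k^{-1/2}.$$
The operators $X_k$ commute and satisfy $\chi^{-1}I\preceq X_k\preceq I$. Each $X_k$ acts trivially on $\mathcal H_k$.

Let $F\in\mathcal V_1+\mathcal V_2+\mathcal V_3$ with $\|F\|_X=1$. Then
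$$\|X_k^{1/2}F\|\le\chi,\qquad\|F\|\le\chi^{3/2}.$$
For $\rho\in\mathcal H_k$, let $O_k^\rho:=\omega_k\rho^{\mathsf T}$ act on $\mathcal H_k$. This operator maps into $\mathcal V_k$ and commutes with $X_k$, so
$$\|O_k^\rho F\|_X\le\|X_k^{1/2}O_k^\rho F\|\le\chi\|\rho\|.\tag{A.1}$$
Put $\sigma:=\max_k\|X_k^{1/2}(\omega_1\otimes\omega_2\otimes\omega_3)\|$. We use two decompositions of Hoeffding type [8], according to the size of $\sigma$.

*Case $\sigma\le\chi^{-1/4}$.* Let $O_k:=O_k^{\omega_k}$. Since $\prod_k(I-O_k)F=0$,
$$F=O_1F+O_2(I-O_1)F+O_3(I-O_2)(I-O_1)F .$$
The three terms lie in $\mathcal V_1,\mathcal V_2,\mathcal V_3$, respectively. For distinct $k,l,m$ and any $F'$,
$$\|O_kO_lF'\|_X\le\|X_m^{1/2}O_kO_lF'\|\le\sigma\|F'\| .$$
Apply this with $F'=F$ and $F'=(I-O_1)F$, and use (A.1). The three terms have norms at most $\chi^{5/4}$, $2\chi^{5/4}$, and $3\chi^{5/4}$.

*Case $\sigma>\chi^{-1/4}$.* Suppose that the maximum defining $\sigma$ is attained at $k=1$. Put
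$$\rho:=\sigma^{-2}X_1(\omega_2\otimes\omega_3)\in\mathcal H_2\otimes\mathcal H_3,\qquad O:=(\omega_2\otimes\omega_3)\rho^{\mathsf T}.$$
Then $\langle\rho,\omega_2\otimes\omega_3\rangle=1$, $\|\rho\|\le1/\sigma$, and
$$\|OF\|_X\le\|OF\|\le\sigma^{-1}\|X_1^{1/2}F\|\le\chi^{5/4}.$$

Let $\rho_2\in\mathcal H_2$ and $\rho_3\in\mathcal H_3$ be the contractions of $\rho$ with $\omega_3$ and $\omega_2$, respectively. Both have norm at most $1/\sigma$. On $\mathcal V_2$ we have $O_2^{\rho_2}=I$ and $O_3^{\rho_3}=O$, and the symmetric statement holds on $\mathcal V_3$. Thus the operator $I-O_2^{\rho_2}-O_3^{\rho_3}+O$ annihilates $\mathcal V_2+\mathcal V_3$. It also preserves $\mathcal V_1$. Consequently,
$$F_2:=O_2^{\rho_2}F\in\mathcal V_2,\qquad F_3:=O_3^{\rho_3}F-OF\in\mathcal V_3,\qquad F_1:=F-F_2-F_3\in\mathcal V_1 .$$
By (A.1), these vectors have norms at most $\chi^{5/4}$, $2\chi^{5/4}$, and $4\chi^{5/4}$.

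In both cases the squared norms have a sum of at most $21\chi^{5/2}$. $\square$
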